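\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lnk}{lnk}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Nonlinear compositional design for order-optimal coordination on undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

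\begin{document}
\maketitle

\begin{abstract}
This work determines how closely neighbors can be held together by local relative feedback in large leaderless networks of $n$th-order integrators, $n\ge2$. We compose one-sided first-order consensus protocols and pass the innermost through a staircase nonlinearity. The design needs no knowledge of the network. On every connected undirected graph of diameter $D$, its time constant is $O(D)$ and its gain from persistent disturbances to the largest error across a link is $O(D^{n-1})$. For double integrators without disturbances or noise, link errors and control inputs never exceed a fixed multiple of the initial link and velocity errors, whatever the size of the network. In every layer, the weights may vary within a fixed positive range, and the measurements may have unknown time-varying delays below a known bound. Among protocols of bounded range and Lipschitz constant, we prove that these orders are optimal on each such graph of sufficiently large diameter, even against designs tailored to the graph. In this class nonlinearity is also necessary: on large bounded-degree expanders with $N$ nodes, the link errors of every linear protocol are worse by a factor of order at least $\log N$.
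\end{abstract}

\section{Introduction}
Consensus protocols are the standard way to coordinate agents that can only measure their states relative to one another. For first-order agents they tolerate switching links and delays~\cite{olfati,moreau}. For agents of second and higher order~\cite{ren}, the size of the network becomes an obstacle. Spacing errors are amplified along vehicle strings~\cite{seiler,middleton}, formations lose coherence~\cite{bamieh}, and gains that stabilize a small network may destabilize a large one~\cite{fragility}. Most of these limitations are proved for linear time-invariant (LTI) feedback. An exception is due to Farnam and Sarlette~\cite{farnam}. In a string of $N$ double integrators with identical, possibly nonlinear, local digital controllers, they show that bounded disturbances can cause spacing errors of order $N$.

Hansson and Tegling showed that several of these obstacles can be avoided by connecting first-order protocols in series~\cite{serial}. In the LTI case, this gives transient bounds on the velocities and on $Lx$ that do not depend on the number of agents~\cite{tcns,lcss}. Here $x$ is the position error and $L$ the graph Laplacian. Their \emph{compositional consensus}~\cite{source} admits nonlinear and time-varying layers, but the guarantee is then asymptotic. They ask whether such designs can also have performance that is uniform in the network size.

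The direct extension of the linear bound is false, since arbitrarily small smooth variations of the weights destroy it (Example~\ref{ex:tv}). Moreover, $Lx$ only records a signed sum of the errors at each agent. Collisions and lost connections depend on the error across each individual link, and for serial consensus this can be of order $N$ while $Lx$ stays bounded (Example~\ref{ex:ring}).

In this work, we answer the question for individual links in leaderless networks. Our design has two ingredients. In each layer, an agent reacts only to neighbors that are \emph{ahead} of it. In the innermost layer, the reaction is a \emph{staircase} function of the lead, with flat steps at all scales. For agents of order $n\ge2$ on a fixed graph of diameter $D$, we obtain the following.
\begin{enumerate}
\item On every strongly connected graph, link errors are at most $O(D^{k-1})$ times the initial disagreement in the $k$th derivative, $1\le k<n$, and $O(D^{n-1})$ times the disturbance and noise level. The constants do not depend on the graph, so the transient bound for $n=2$ is uniform in size. All layers may have delays below a known bound and weights that vary in a fixed positive range (Theorem~\ref{thm:upper}).
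\item On \emph{each} connected undirected graph of large diameter, no protocol of bounded range and Lipschitz constant improves these orders (Theorem~\ref{thm:lower}).
\item No linear protocol of this class attains them on expanders, even if it is dynamic, time-varying, heterogeneous and designed for the graph. The same holds for protocols that are differentiable at consensus (Theorem~\ref{thm:linear}).
\end{enumerate}
Thus, within this class, link errors of double integrators can be bounded uniformly over all connected undirected graphs, but only by nonsmooth feedback. The obstruction to linear feedback arises on the graphs that are otherwise regarded as the most scalable~\cite{expanderconsensus}.

Several ideas are borrowed. Max-consensus and one-sided interactions are well studied~\cite{cortes,manfredi}, and have been used to synchronize both the rates and the offsets of clocks~\cite{he}. Our staircase is a continuous logarithmic quantizer~\cite{elia}, and the filter that realizes the composition is that of Scardovi and Sepulchre~\cite{scardovi}. The closest body of work is gradient clock synchronization~\cite{fan,locher,llw,lenzen}. It bounds link errors between \emph{first-order} agents on arbitrary graphs, with optimal order $\log D$ under bounded drift and measurement errors. Its threshold rules inspired our use of flat steps, and the square root in Lemma~\ref{lem:plateau} has a counterpart in~\cite{locher}. Size-independent safety bounds for nonlinear platoon control appear in~\cite{berger}, where absolute velocities and a time headway are used. Our lower bounds combine an indistinguishability argument as in~\cite{farnam,fan}, a propagation estimate of Lieb--Robinson type~\cite{lieb}, and the inequality that prevents expanders from embedding well in $\ell_1$~\cite{llr}.

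\paragraph*{Paper Outline}
Section~\ref{sec:problem} describes the design and the protocols with which it is compared. Section~\ref{sec:main} contains the theorems and the main lemmas. Explicit time-varying, delayed and saturated protocols follow in Section~\ref{sec:applications}, and consequences for formations in Section~\ref{sec:cases}. Section~\ref{sec:conclusions} discusses limitations. The remaining proofs are in the Appendix.

\subsection{Mathematical preliminaries}
\paragraph*{Graph theory}
The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $N\ge2$ nodes. An edge, or link, $(j,i)$ means that agent $i$ measures agent $j$, and $\Nc_i=\{j:(j,i)\in\mathcal E\}$. Throughout, $\mathcal G$ is strongly connected. The length of a shortest directed path from $i$ to $j$ is $\dist(i,j)$, and $D=\max_{i,j}\dist(i,j)$. The graph is undirected if $\mathcal E$ is symmetric.

An undirected graph is a \emph{$(\Delta,h)$-expander} if all degrees are at most $\Delta$ and at least $h|\mathcal S|$ edges leave every set $\mathcal S$ of at most $N/2$ nodes. For each $\Delta\ge3$ there is an $h>0$ for which arbitrarily large such graphs exist~\cite{hoory}.

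\paragraph*{Norms and other notation}
We write $\|\cdot\|$ for the $\infty$-norm, $y_+=\max\{y,0\}$, and $\one$ for the vector of ones. Solutions are locally absolutely continuous on $[0,\infty)$, and differential relations hold almost everywhere. The maximum of finitely many such functions is again locally absolutely continuous. At almost every time, its derivative equals that of each function attaining it. The letters $C$ and $c$ denote positive constants that may change between occurrences.

\subsection{Consensus and link errors}
\begin{definition}
The \emph{disagreement} and the \emph{link error} of $z\in\R^N$ are
\[
\osc z=\max_i z_i-\min_i z_i,\qquad \lnk z=\max_{(j,i)\in\mathcal E}(z_j-z_i).
\]
A trajectory $x$ achieves \emph{$n$th-order consensus} if $\osc x^{(k)}(t)\to0$ for $k=0,\dots,n-1$.
\end{definition}
On an undirected graph, $\lnk z$ is the largest absolute difference between neighbors. On a directed graph, it is the furthest that an agent trails an agent it measures. Summing along a shortest path from a largest to a smallest entry gives
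\begin{equation}\label{eq:compare}
0\le\lnk z\le\osc z\le D\lnk z .
\end{equation}

\section{Problem Setup}\label{sec:problem}
We consider $N$ agents of order $n\ge2$,
\begin{equation}\label{eq:plant}
x^{(n)}=u+d,\qquad x(t)\in\R^N,
\end{equation}
where $d$ is a locally integrable disturbance. With $X_i=(x_i,\dots,x_i^{(n-1)})$, this reads $\dot X_i=AX_i+B(u_i+d_i)$, where $(A,B)$ is a chain of integrators. Following~\cite{source}, we aim for a closed loop made of first-order layers,
\begin{equation}\label{eq:cascade}
\dot\xi_k=p_k+\xi_{k+1},\quad k=1,\dots,n,\qquad \xi_{n+1}:=d .
\end{equation}
We call $p_k(t)\in\R^N$ the \emph{correction} of layer $k$. In~\cite{source}, $p_k=-\Lc_k(\xi_k,t)$ for a consensus operator $\Lc_k$, and $\xi_1=x$. The input then contains derivatives of the corrections.

Our corrections are not smooth, so we use the realization of~\cite{scardovi}. Fix $K$ such that $A-BK$ is Hurwitz. Agent $i$ runs
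\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\eta_i&=(A-BK)\eta_i+(p_{1,i},\dots,p_{n,i})^\top,\\
u_i&=K\eta_i,\qquad \eta_i(0)=0 .
\end{aligned}
\end{equation}
The input cancels in the derivative of $X_i+\eta_i$. Hence $(\xi_{1,i},\dots,\xi_{n,i})^\top:=X_i+\eta_i$ satisfies~\eqref{eq:cascade} exactly, with $\xi_k(0)=x^{(k-1)}(0)$.

Two examples show what goes wrong when the layers are Laplacians.

\begin{example}\label{ex:ring}
Let $L$ be the Laplacian of the undirected ring, and consider the serial consensus $(\dt+L)(\dt+2L)x=0$. Take $x(0)=0$ and $\dot x_i(0)=\sin(2\pi i/N)$, an eigenvector with eigenvalue $\lambda=4\sin^2(\pi/N)$. Then
\[
x(t)=\lambda^{-1}(\ee^{-\lambda t}-\ee^{-2\lambda t})\,\dot x(0).
\]
Although $\|Lx(t)\|\le1/4$, the link error reaches $\frac18\cot(\pi/N)\sim N/(8\pi)$.
\end{example}

\begin{example}\label{ex:tv}
On the directed ring, let $n=2$, $\xi_1=x$ and $\xi_2\equiv0$, with inner layer
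\[
\dot x_i=\gamma_i(t)(x_{i-1}-x_i),\quad \gamma_i(t)=1-\alpha\tanh(i-t),
\]
where $0<\alpha\le1/2$ is fixed. Put $q=\lfloor\sqrt N\rfloor$. Let the gaps $y_i=x_{i-1}-x_i$ start at $1$ on the first $q$ sites, at $-1$ on the first $q$ sites above $N/2$, and at $0$ elsewhere. Since $\dot y_i=\gamma_{i-1}y_{i-1}-\gamma_iy_i$, the vector $y/q$ is the difference between the laws of two random walks that step from $i$ to $i+1$ at rate $\gamma_i(t)\le3/2$.

Except with exponentially small probability, neither walk takes more than $N/4$ steps by time $N/8$. Up to that error, the second walk stays above $N/2$, and the first can be replaced by the corresponding walk $Y_t$ on the integers. As $s\tanh s\ge|s|-1$,
\[
\dt\,\mathbb E(Y_t-t)^2\le3-2\alpha\,\mathbb E|Y_t-t| .
\]
Integrating and using $\mathbb EY_0^2\le N$ gives $\mathbb E|Y_t-t|\le11/(2\alpha)$ for some $t\le N/8$. Half of the probability then lies on at most $23/\alpha$ sites, so some gap is at least $\alpha q/46-o(1)$. Both $\lnk x$ and $\|Lx\|$ are therefore unbounded in $N$, however small $\alpha$ is.
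\end{example}

\subsection{Assumptions}
Fix $\tau\ge0$ and put $t_-=(t-\tau)_+$. At time $t$, agent $i$ holds a sample of $\xi_{k,j}-\xi_{k,i}$ for each $j\in\Nc_i$. It was taken at a time $s=s_{k,ij}(t)$ and contains noise $\omega_{k,ij}(t)$. To avoid reacting twice to the same lead, the agent subtracts its own recent corrections:
\begin{equation}\label{eq:lead}
\begin{aligned}
e_{k,ij}(t)&=\xi_{k,j}(s)-\xi_{k,i}(s)+\omega_{k,ij}(t)-\int_{t_-}^tp_{k,i},\\
m_{k,i}(t)&=\max_{j\in\Nc_i}\,(e_{k,ij}(t))_+ .
\end{aligned}
\end{equation}
We call $m_{k,i}$ the \emph{perceived lead}.

\begin{ass}[Bounded uncertainty]\label{ass:uncertainty}
The sample times and the noise are measurable. For some $\delta\ge0$ and all $t$,
\[
s_{k,ij}(t)\in[t_-,t],\quad|\omega_{k,ij}(t)|\le\delta,\quad\osc d(t)\le\delta .
\]
\end{ass}
The agents know $\tau$, but they do not use the sample times or $\delta$. The next assumption makes all layers one-sided, and leaves the gains free within a sector.

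\begin{ass}[One-sided sector]\label{ass:sector}
There are $0<a\le b$ such that $a\,m_{k,i}(t)\le p_{k,i}(t)\le b\,m_{k,i}(t)$ for all $k$, $i$, $t$.
\end{ass}
The last assumption concerns only the innermost layer. Put $R=4+b\tau$.

\begin{ass}[Common plateaus]\label{ass:plateau}
There is a $\theta\ge1$ with the following property. For every $\lambda>0$ there are $\Lambda\in[\lambda,\theta\lambda]$ and $\nu\in[0,b\Lambda]$ such that, for all $i$ and $t$,
\begin{align*}
m_{1,i}(t)\ge\Lambda&\implies p_{1,i}(t)\ge\nu,\\
m_{1,i}(t)\le R\Lambda&\implies p_{1,i}(t)\le\nu .
\end{align*}
\end{ass}
All agents with a perceived lead in $[\Lambda,R\Lambda]$ thus apply the same correction. Proposition~\ref{prop:staircase} gives explicit protocols that satisfy Assumptions~\ref{ass:sector} and~\ref{ass:plateau} for any $\tau$.

\subsection{Local protocols}
The design will be compared with the following class.

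\begin{definition}[Local protocol]\label{def:local}
A protocol is \emph{$(r,\ell)$-local}, $r\ge1$, if each agent has a finite-dimensional controller state $\zeta_i$ with $\zeta_i(0)=0$ and
\[
(u_i(t),\dot\zeta_i(t))=F_i(t,\mathcal I_i^t).
\]
Here $\mathcal I_i^t$ consists of the signals $\zeta_j$ and $X_j-X_i$ on $[0,t]$, for all $j$ with $\dist(j,i)\le r$. The map $F_i(t,\cdot)$ vanishes at $0$ and is $\ell$-Lipschitz in the supremum norm, and $F_i$ is measurable in $t$ along continuous signals. The protocol is \emph{differentiable at consensus} if every $F_i(t,\cdot)$ is Fr\'echet differentiable at $0$.
\end{definition}
Picard iteration gives a unique global solution. The maps $F_i$ may differ between agents and depend on the entire graph. Memory, sampling, delays and message passing are all allowed. Linear local protocols are differentiable at consensus.

To measure performance, we let \emph{experiment $k$ with profile $\beta\in\R^N$} mean $x^{(k)}(0)=\beta$ if $0\le k<n$, and $d\equiv\beta$ if $k=n$. All other initial data and disturbances are zero. The corresponding gains are
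\[
G_k^{\lnk}=\sup_{\beta\ne0,\,t\ge0}\frac{\lnk x(t)}{\|\beta\|},\quad
G_k^{\osc}=\sup_{\beta\ne0,\,t\ge0}\frac{\osc x(t)}{\|\beta\|}.
\]

\section{Main Results}\label{sec:main}
Our first theorem bounds the errors in terms of
\begin{align*}
\Gamma&=\lnk x(0)+\sum_{k=1}^{n-1}D^{k-1}\osc x^{(k)}(0)+D^{n-1}\delta,\\
\Gamma_0&=\sum_{k=0}^{n-1}D^k\osc x^{(k)}(0).
\end{align*}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, let $\mathcal G$ be strongly connected, and let Assumptions~\ref{ass:uncertainty}--\ref{ass:plateau} hold. Every solution of~\eqref{eq:plant} and~\eqref{eq:filter} satisfies, for all $t\ge0$,
\begin{gather}
\lnk x(t)+\sum_{k=1}^{n-1}\osc x^{(k)}(t)+\|u(t)\|\le C\,\Gamma,\label{eq:mainlink}\\
\sum_{k=0}^{n-1}\osc x^{(k)}(t)\le C\big(\ee^{-ct/D}\,\Gamma_0+D^n\delta\big).\label{eq:mainosc}
\end{gather}
The constants $C$ and $c$ depend only on $n$, $a$, $b$, $\theta$, $\tau$ and $K$.
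\end{theorem}
For $\delta=0$, this gives $n$th-order consensus. If also $n=2$, then $\Gamma=\lnk x(0)+\osc\dot x(0)$, and no property of the graph enters~\eqref{eq:mainlink}. In general, the theorem gives $G_k^{\lnk}\le CD^{k-1}$ and $G_k^{\osc}\le CD^k$ for $1\le k\le n$. These orders and the time constant are optimal.

\begin{theorem}\label{thm:lower}
There are $c,D_0>0$, depending only on $n$, $r$ and $\ell$, with the following property. On every connected undirected graph with $D\ge D_0$, every $(r,\ell)$-local protocol has
\[
G_k^{\lnk}\ge cD^{k-1},\quad G_k^{\osc}\ge cD^k,\qquad 1\le k\le n .
\]
Moreover, in experiment $0$, some profile in $\{0,1\}^N$ gives $\osc x(t)\ge1/2$ for all $t\le cD$.
\end{theorem}

Linear feedback can lose a full power of the diameter.

\begin{theorem}\label{thm:linear}
Let $\Delta\ge3$ and $h>0$. There are $c,N_0>0$, depending only on $n$, $r$, $\ell$, $\Delta$ and $h$, with the following property. On every $(\Delta,h)$-expander with $N\ge N_0$, we have $D\ge c\log N$, and every $(r,\ell)$-local protocol that is differentiable at consensus has
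\[
G_k^{\lnk}\ge cD^k,\qquad1\le k\le n .
\]
\end{theorem}

Theorem~\ref{thm:upper} rests on three lemmas about a single layer, which we write as
\begin{equation}\label{eq:layer}
\dot z=p+w .
\end{equation}
The quantities $e_{ij}$ and $m_i$ are as in~\eqref{eq:lead}, with sample times and noise as in Assumption~\ref{ass:uncertainty}. Define
\begin{align*}
\hat z(t)&=z(t)-\one\int_0^t\min_lw_l,& Z(t)&=\max_i\hat z_i(t),\\
\Omega(t)&=\delta+\int_{t_-}^t\osc w,& g(t)&=\osc w(t)+b\,\Omega(t).
\end{align*}
Differences between agents are the same for $\hat z$ as for $z$.

\begin{lemma}\label{lem:basic}
Suppose that $0\le p_i\le bm_i$ for all $i$. Then $\dt\hat z_i\ge p_i\ge0$. For each edge $(j,i)$, with sample time $s$,
\begin{equation}\label{eq:identity}
\Big|e_{ij}(t)-(z_j-z_i)(t)+\int_s^tp_j+\int_{t_-}^sp_i\Big|\le\Omega(t).
\end{equation}
Furthermore, $m_i\le\lnk z+\Omega$ and $\dot Z\le g$, and
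\begin{equation}\label{eq:growth}
\osc z(t)\le\osc z(0)+\int_0^tg .
\end{equation}
\end{lemma}
\begin{proof}
We have $\dt\hat z_i=p_i+w_i-\min_lw_l$. Integrating~\eqref{eq:layer} over $[s,t]$ shows that the expression inside the absolute value in~\eqref{eq:identity} equals $\omega_{ij}(t)-\int_s^t(w_j-w_i)$. This proves~\eqref{eq:identity}, and hence $e_{ij}\le z_j-z_i+\Omega$ and the bound on $m_i$. An agent attaining $Z$ has $m_i\le\Omega$, so $\dot Z\le g$. Finally, \eqref{eq:growth} follows because $\min_i\hat z_i$ is nondecreasing.
\end{proof}

The next lemma shows that a one-sided layer contracts in time $O(D)$. It also bounds the drift that the layer passes to the layer below across any one link.

\begin{lemma}\label{lem:layer}
Suppose that $am_i\le p_i\le bm_i$ for all $i$. Put $H=\tau+1$, $\kappa=2+1/a$, $T=H\lceil2\kappa D\rceil$ and $\sigma=(\ln2)/T$.
\begin{itemize}
\item[i)] For all $t\ge0$,
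\begin{align*}
\osc z(t)\le{}&2\ee^{-\sigma t}\osc z(0)\\
&+2\int_0^t\ee^{-\sigma(t-s)}(g(s)+\delta)\dd s .
\end{align*}
\item[ii)] Suppose that $\osc z\le V$ and $\osc w\le W$ at all times, and put $\bar g=W+b(\delta+\tau W)$. For every edge $(j,i)$ and all $0\le t_0\le t_1$,
\begin{equation}\label{eq:drift}
\int_{t_0}^{t_1}(z_j-z_i)\le Q+\varepsilon(t_1-t_0),
\end{equation}
where $Q=\kappa H(V+H\bar g)$ and $\varepsilon=\kappa H\bar g+\delta$.
\end{itemize}
\end{lemma}
\begin{proofsketch}(See Appendix~\ref{app:layer} for the full proof.)
An agent that trails a neighbor advances by a fixed fraction of the deficit within time $H$. Summing this along a shortest path gives i). Integrating it in time gives ii), since an agent never moves back in the coordinates $\hat z$ and cannot advance beyond $Z$.
\end{proofsketch}

The plateaus turn the drift bound into a bound on link errors.

\begin{lemma}\label{lem:plateau}
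Let the layer~\eqref{eq:layer} satisfy $0\le p_i\le bm_i$ and the condition in Assumption~\ref{ass:plateau}. Suppose that $\osc w\le V$ at all times, and that~\eqref{eq:drift} holds with $w$ in place of $z$ for some $Q,\varepsilon\ge0$. Then
\[
\lnk z(t)\le(R-1)\theta\lambda_*\quad\text{for all }t\ge0
\]
in each of the following cases.
\begin{itemize}
\item[i)] $\varepsilon=0$ and $\lambda_*=\max\{\lnk z(0),\,\delta+\tau V,\,Q\}$.
\item[ii)] $p_i\ge am_i$ for all $i$, $\osc z\le S$ at all times, and $\lambda_*$ is the largest of
\[
\lnk z(0),\quad\tfrac2a\big(V+b(\delta+\tau V)\big),\quad Q+\sqrt{2\varepsilon S/a}.
\]
\end{itemize}
\end{lemma}
\begin{proofsketch}(See Appendix~\ref{app:plateau} for the full proof.)
Consider the first link whose error crosses the plateau at scale $\Lambda$. During the crossing, the trailing agent corrects at least as fast as every other agent, so only the drift can stretch the link. The trailing agent also gains on the foremost agent at a rate of order $\Lambda$, so the crossing lasts for a time $O(S/\Lambda)$. For large $\Lambda$, the drift cannot supply a stretch of $\Lambda$ in that time.
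\end{proofsketch}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\sigma_k=2^{k-n}\sigma$, so that $1/\sigma_k\le CD$. We first show, by downward induction on $k\le n$, that
\begin{multline}\label{eq:induction}
D^{k-1}\osc\xi_k(t)\\
\le C\Big(\ee^{-\sigma_kt}\sum_{l=k}^nD^{l-1}\osc\xi_l(0)+D^n\delta\Big).
\end{multline}
For $k=n$ we have $g+\delta\le C\delta$, and Lemma~\ref{lem:layer}~i) gives the claim. Now let the input of layer $k$ satisfy $\osc\xi_{k+1}(t)\le\alpha_1\ee^{-\sigma_{k+1}t}+\alpha_2$. Since $\ee^{\sigma\tau}\le2$,
\[
g(t)+\delta\le C(\alpha_1\ee^{-\sigma_{k+1}t}+\alpha_2+\delta).
\]
Lemma~\ref{lem:layer}~i) and $t\,\ee^{-\sigma_{k+1}t}\le\ee^{-\sigma_kt}/\sigma_k$ yield
\[
\osc\xi_k(t)\le C\ee^{-\sigma_kt}(\osc\xi_k(0)+D\alpha_1)+CD(\alpha_2+\delta),
\]
which completes the induction.

By~\eqref{eq:compare}, $\Gamma_0+D^n\delta\le D\Gamma$. Hence, at all times,
\begin{equation}\label{eq:scales}
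\osc\xi_k\le CD^{2-k}\Gamma,\qquad k=1,\dots,n+1 .
\end{equation}
Also $\delta\le\Gamma/D$, because $n\ge2$. Apply Lemma~\ref{lem:layer}~ii) to layer~2, with $V=C\Gamma$ and $W=C\Gamma/D$. This gives $Q\le C\Gamma$ and $\varepsilon\le C\Gamma/D$. Next apply Lemma~\ref{lem:plateau}~ii) to layer~1, with $S=CD\Gamma$. The diameter cancels in $\varepsilon S\le C\Gamma^2$, and so $\lnk\xi_1\le C\Gamma$.

It remains to return to $X_i$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:pbound}
\|p_k(t)\|\le b\Big(\lnk\xi_k(t)+\delta+\int_{t_-}^t\osc\xi_{k+1}\Big).
\end{equation}
This is at most $C\Gamma$ for every $k$, by~\eqref{eq:scales} and the bound on $\lnk\xi_1$. The filter~\eqref{eq:filter} is stable, so $\|\eta_i\|\le C\Gamma$, and~\eqref{eq:mainlink} follows. By~\eqref{eq:induction}, the right side of~\eqref{eq:pbound} is also at most $C(\ee^{-\sigma_1t}\Gamma_0+D^n\delta)$. Choose $c$, independent of $D$, such that $c/D\le\sigma_1$ and $A-BK+2cI$ is Hurwitz. Then $\|\eta_i(t)\|\le C(\ee^{-ct/D}\Gamma_0+D^n\delta)$, and~\eqref{eq:mainosc} follows from~\eqref{eq:induction}.
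\end{proof}

Both lower bounds come from the following lemma.

\begin{lemma}\label{lem:propagation}
Consider an $(r,\ell)$-local protocol on an undirected graph. Put $\mu=1+\ee(1+2\ell)$, and let $\rho\ge2\mu rn$ and $t_*=\rho/(2\mu r)$. Suppose that $\dist(i,j)\ge2\rho$, and let $\beta$ be the indicator vector of $\{l:\dist(l,i)<\rho\}$. In experiment $k$ with profile $\beta$, where $0\le k\le n$,
\[
x_i(t)-x_j(t)\ge\frac{t^k}{k!}-\frac12\qquad\text{for }0\le t\le t_* .
\]
In particular, $x_i(t_*)-x_j(t_*)\ge t_*^k/(2\,k!)$.
\end{lemma}
\begin{proofsketch}(See Appendix~\ref{app:propagation} for the full proof.)
Until time $t_*$, agent $i$ can hardly distinguish $\beta$ from $\one$, and agent $j$ can hardly distinguish it from $0$. Relative feedback does not react to either of these profiles.
\end{proofsketch}

Theorem~\ref{thm:lower} follows by taking $\dist(i,j)=D$ and $\rho=D/2$, and using $\lnk x\ge\osc x/D$. Under a linear protocol, the responses to different profiles add. On an expander, they can be combined so that a fixed fraction of the disagreement in Lemma~\ref{lem:propagation} falls on a single link. This gives Theorem~\ref{thm:linear}, whose proof is in Appendix~\ref{app:linear}.

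\subsection{Implementation}
A sample of $\xi_{k,j}-\xi_{k,i}$ is the $k$th entry of $(X_j-X_i)+(\eta_j-\eta_i)$, with both terms referring to the same instant. Each agent therefore sends $n$ numbers to the agents that measure it, and no message is relayed. Holding the latest sample covers asynchronous sampling and lost packets, provided that a sample is available at time zero and the held sample is never older than $\tau$.

Only $\osc d$ enters Assumption~\ref{ass:uncertainty}, so a common feedforward input can steer the group without affecting any relative error. For $n=2$ without disturbances or noise, the maximum of $\xi_2$ is constant, and the group adopts the largest initial velocity. Applying the design to $-x$ selects the smallest one instead.

\section{Applications of the Design}\label{sec:applications}
We now give explicit protocols to which the results apply.

\subsection{Time-varying weights and delays}
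Fix $b\ge1$ and $\tau\ge0$, and put $\theta=2bR$. Let $\varphi$ be the continuous function on $[0,\infty)$ with $\varphi(0)=0$ and
\[
\varphi(y)=\theta^q\quad\text{for }\theta^q\le y\le\theta^{q+1}/2,\quad q\in\mathbb Z,
\]
which is affine between these intervals. For measurable weights $\gamma_{k,ij}(t)\in[1,b]$, let
\begin{equation}\label{eq:protocol}
\begin{gathered}
y_{k,i}=\max_{j\in\Nc_i}\gamma_{k,ij}(t)\,(e_{k,ij})_+,\\
p_{1,i}=\varphi(y_{1,i}),\qquad p_{k,i}=y_{k,i}\quad(k\ge2).
\end{gathered}
\end{equation}
If $\sum_j\gamma_{k,ij}(t)\le b$, the maximum may be replaced by a sum. The outer layers are then time-varying Laplacian protocols with the negative terms removed.

\begin{proposition}\label{prop:staircase}
The protocol~\eqref{eq:protocol} satisfies Assumptions~\ref{ass:sector} and~\ref{ass:plateau} with $a=2/\theta$. Under Assumption~\ref{ass:uncertainty}, the closed loop has a unique global solution. Without noise, the protocol is $(1,\ell)$-local for an $\ell$ that depends only on $b$ and $K$.
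\end{proposition}
\begin{proof}
In both versions, $m_{k,i}\le y_{k,i}\le bm_{k,i}$. The function $\varphi$ is nondecreasing and $2$-Lipschitz. The inequalities $2y/\theta\le\varphi(y)\le y$ hold at its breakpoints, and hence everywhere. This gives Assumption~\ref{ass:sector}.

Given $\lambda$, choose $\Lambda=\nu=\theta^q\in[\lambda,\theta\lambda]$. If $m_{1,i}\ge\Lambda$, then $y_{1,i}\ge\theta^q$ and $p_{1,i}\ge\nu$. If $m_{1,i}\le R\Lambda$, then $y_{1,i}\le\theta^{q+1}/2$ and $p_{1,i}\le\nu$.

Finally, let $\zeta_i$ consist of $\eta_i$ and the integrals $\int_0^tp_{k,i}$. Then $e_{k,ij}(t)$ is $5$-Lipschitz in $\mathcal I_i^t$, and $p_{k,i}(t)$ is $10b$-Lipschitz. This proves locality, and Picard iteration gives the solution.
\end{proof}
The protocol thus belongs to the class in Theorem~\ref{thm:lower}, and attains the lower bounds stated there.

\subsection{Saturated inputs}
For double integrators, the link errors remain uniformly bounded under any prescribed limit on the input.

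\begin{proposition}\label{prop:saturation}
Let $n=2$, and let Assumption~\ref{ass:uncertainty} hold with $\delta=0$. Replace each correction $p_{k,i}$ in~\eqref{eq:protocol} by $\min\{U,p_{k,i}\}$, where $U>0$. Put $E_0=\lnk x(0)$ and $V_0=\osc\dot x(0)$. On every strongly connected graph, $x$ achieves second-order consensus, and
\[
\|u(t)\|\le CU,\qquad\lnk x(t)\le C\big(E_0+V_0+V_0^2/U\big),
\]
where $C$ depends only on $b$, $\tau$ and $K$.
\end{proposition}
\begin{proof}
The input bound follows from~\eqref{eq:filter}. In layer~2 we have $g=\Omega=0$, so Lemma~\ref{lem:basic} gives $\osc\xi_2\le V_0$ and $m_{2,i}\le V_0$. This layer therefore obeys the sector condition with lower gain $1/\max\{1,V_0/U\}$. By Lemma~\ref{lem:layer}~ii), $\xi_2$ satisfies~\eqref{eq:drift} with $\varepsilon=0$ and $Q=(3+V_0/U)HV_0$.

Layer~1 satisfies Assumption~\ref{ass:plateau} with $\nu=\min\{U,\Lambda\}$. Lemma~\ref{lem:plateau}~i) gives $\lnk\xi_1\le C(E_0+Q)$. By~\eqref{eq:pbound}, the same bound holds for the corrections, hence for $\eta_i$ and $\lnk x$.

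The leads $m_{1,i}$ are now bounded, so layer~1 also obeys the sector condition with some positive lower gain along the solution. Lemma~\ref{lem:layer}~i) gives first $\osc\xi_2\to0$ and then $\osc\xi_1\to0$. By~\eqref{eq:pbound} and~\eqref{eq:filter}, $\eta_i\to0$.
\end{proof}
The quadratic term is a braking distance and cannot be removed. Two neighbors with relative velocity $V_0$ and inputs bounded by $CU$ move at least $V_0^2/(4CU)$ relative to each other before their velocities agree.

\section{Case Studies}\label{sec:cases}
We work out two consequences for double integrators.

\subsection{Collision-free formations with a memoryless law}
For $n=2$ with exact measurements, the filter~\eqref{eq:filter} can be omitted.

\begin{example}
Take $\tau=0$, $d=0$ and unit weights, so that $R=4$ and $\theta=8$. Let $[\Lc_2(z)]_i=-\max_{j\in\Nc_i}(z_j-z_i)_+$ and $[\Lc_1(z)]_i=-\varphi(-[\Lc_2(z)]_i)$. The compositional law of~\cite{source} is
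\[
u=-\Lc_2(\dot x+\Lc_1(x))-\dt\Lc_1(x),
\]
understood almost everywhere. It gives~\eqref{eq:cascade} with $\xi_1=x$ and $\xi_2=\dot x+\Lc_1(x)$. With $E_0$ and $V_0$ as above, $\osc\xi_2\le E_0+V_0$. Each $\xi_{2,i}$ increases by at most this amount, at a rate of at least $(\xi_{2,j}-\xi_{2,i})_+$ for each $j\in\Nc_i$. Thus~\eqref{eq:drift} holds with $Q=E_0+V_0$ and $\varepsilon=0$, and Lemma~\ref{lem:plateau}~i) gives
\[
\lnk x(t)\le24\,(E_0+V_0).
\]

Now apply this law to each coordinate of the position errors of a spatial formation on an undirected graph. Suppose that the desired offsets satisfy $\|o_i-o_j\|\ge s_0\dist(i,j)$. A planar unit grid, for instance, has $s_0=1/2$. In each coordinate, $|x_i-x_j|\le\dist(i,j)\lnk x$. If $24(E_0+V_0)<s_0$ in each coordinate, then no two agents ever meet, whether or not they are neighbors. This condition does not involve $N$.
\end{example}

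\subsection{Persistent disturbances}
\begin{example}
Table~\ref{tab:orders} lists the optimal link gains given by Theorems~\ref{thm:upper}--\ref{thm:linear}. The range $r$ is fixed, and $\ell$ is fixed and at least the constant in Proposition~\ref{prop:staircase}. The first three rows are attained by the same protocol with the same parameters. On the string, its disturbance gain has the order of the lower bound in~\cite{farnam}.
\end{example}

\begin{table}[h]
\centering
\caption{Optimal link gains for $n=2$.}\label{tab:orders}
\begin{tabular}{lcc}
\hline
Undirected graph & Initial velocity & Disturbance\\
\hline
String or ring & $\Theta(1)$ & $\Theta(N)$\\
Cubic grid, fixed dimension $q$ & $\Theta(1)$ & $\Theta(N^{1/q})$\\
Expander & $\Theta(1)$ & $\Theta(\log N)$\\
Expander, linear protocols & $\ge c\log N$ & $\ge c\log^2N$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
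Nonlinear and time-varying compositional designs can have transient performance that is uniform in the network size, as asked in~\cite{source}. For double integrators, the guarantee covers every link and survives bounded delays and saturation. For every order $n\ge2$, one design attains the optimal orders among local protocols on all connected undirected graphs of large diameter. No linear local protocol does so.

The results have several limits. The graph is fixed and strongly connected, which excludes an independent leader, and the lower bounds concern undirected graphs only. The weights act before the staircase, so unknown actuator gains are not covered. Noise can make the common motion drift, and under persistent disturbances our input bound grows as $D^{n-1}\delta$. We have not optimized the constants. It would be of interest to find the optimal link errors in networks with a leader, and to decide whether linear protocols can be forced to lose more than a factor $\log N$.

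\appendix
\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}
\begin{proof}
We first show that, for every edge $(j,i)$ and every $t\ge0$,
\begin{equation}\label{eq:key}
z_j(t)-z_i(t)\le\kappa\big(\hat z_i(t+H)-\hat z_i(t)\big)+\delta .
\end{equation}
Let $J=\hat z_i(t+H)-\hat z_i(t)$, and take $t'\in[t+\tau,t+H]$. The interval $[t'_-,t']$ lies in $[t,t+H]$ and contains the sample time $s$ used at $t'$. By Lemma~\ref{lem:basic},
\[
\hat z_j(s)\ge\hat z_j(t),\quad\hat z_i(s)\le\hat z_i(t)+J,\quad\int_{t'_-}^{t'}p_i\le J .
\]
Hence $e_{ij}(t')\ge z_j(t)-z_i(t)-2J-\delta$. Since $H-\tau=1$,
\[
J\ge\int_{t+\tau}^{t+H}p_i\ge a\big(z_j(t)-z_i(t)-2J-\delta\big),
\]
which is~\eqref{eq:key}.

\emph{Part i).} Fix a time $t_0$ and an agent $i$. Choose a directed path $i_0,\dots,i_P=i$ with $P\le D$ and $\hat z_{i_0}(t_0)=Z(t_0)$. For integers $q\ge0$, put
\[
f_l[q]=\big(Z(t_0)-\hat z_{i_l}(t_0+qH)\big)_+ .
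\]
These numbers are nonincreasing in $q$, with $f_0[q]=0$ and $f_l[0]\le\osc z(t_0)$. By~\eqref{eq:key} and $\kappa\ge1$,
\[
f_l[q+1]\le\Big(1-\frac1\kappa\Big)f_l[q]+\frac{f_{l-1}[q]+\delta}{\kappa}.
\]
Put $q_*=\lceil2\kappa D\rceil$, and sum over $1\le l\le P$ and $0\le q<q_*$. The sums telescope to
\[
q_*f_P[q_*]\le\sum_{q<q_*}f_P[q]\le\kappa D\osc z(t_0)+q_*D\delta .
\]
As $D\le T$, every agent therefore satisfies
\[
\hat z_i(t_0+T)\ge Z(t_0)-\tfrac12\osc z(t_0)-T\delta .
\]
Together with $\dot Z\le g$, this gives
\[
\osc z(t_0+T)\le\tfrac12\osc z(t_0)+\int_{t_0}^{t_0+T}(g+\delta).
\]
Apply this $\lfloor t/T\rfloor$ times backward from $t$, and use~\eqref{eq:growth} on the remaining initial interval. The contribution from time $s$ is multiplied by $2^{-\lfloor(t-s)/T\rfloor}\le2\ee^{-\sigma(t-s)}$, which proves i).

\emph{Part ii).} Here $g\le\bar g$. Since $\hat z_i$ is nondecreasing,
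\begin{align*}
\int_{t_0}^{t_1}\big(\hat z_i(t+H)&-\hat z_i(t)\big)\dd t=\int_{t_1}^{t_1+H}\hat z_i-\int_{t_0}^{t_0+H}\hat z_i\\
&\le H\big(\hat z_i(t_1+H)-\hat z_i(t_0)\big)\\
&\le H\big(Z(t_1+H)-Z(t_0)+V\big)\\
&\le H\big(V+\bar g\,(t_1-t_0+H)\big).
\end{align*}
Integrating~\eqref{eq:key} now gives~\eqref{eq:drift}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plateau}}\label{app:plateau}
\begin{proof}
Take any $\lambda>\lambda_*$, and choose $\Lambda$ and $\nu$ from Assumption~\ref{ass:plateau}. It suffices to show that $\lnk z<(R-1)\Lambda$ at all times, since we can then let $\lambda$ decrease to $\lambda_*$. In both cases $\Omega\le\delta+\tau V\le\Lambda$; in case ii) this uses $a\le b$.

Suppose that $\lnk z$ first reaches $(R-1)\Lambda$ at time $t_1$, on the edge $(j,i)$. Since $\lnk z(0)<\Lambda<(R-2)\Lambda$, there is a last time $t_0<t_1$ at which $z_j-z_i=(R-2)\Lambda$.

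On $[0,t_1]$, Lemma~\ref{lem:basic} gives $m_l\le R\Lambda$ for every agent $l$. Thus
\begin{equation}\label{eq:cap}
p_l\le\nu\le b\Lambda\quad\text{on }[0,t_1],\text{ for all }l .
\end{equation}
The two integrals in~\eqref{eq:identity} extend over a total time of at most $\tau$. On $[t_0,t_1]$ we therefore have
\[
m_i\ge e_{ij}\ge(R-2)\Lambda-b\tau\Lambda-\Lambda=\Lambda .
\]
By Assumption~\ref{ass:plateau} and~\eqref{eq:cap}, $p_i\ge\nu\ge p_j$ on this interval. The difference $z_j-z_i$ increases by $\Lambda$ there, so
\begin{equation}\label{eq:stretch}
\Lambda\le\int_{t_0}^{t_1}(w_j-w_i)\le Q+\varepsilon(t_1-t_0).
\end{equation}
In case i), this contradicts $\Lambda>Q$.

In case ii), $g\le V+b(\delta+\tau V)\le a\Lambda/2$, while $p_i\ge a\Lambda$ on $[t_0,t_1]$. On that interval,
\[
\dt(Z-\hat z_i)\le g-p_i\le-a\Lambda/2 .
\]
Since $0\le Z-\hat z_i\le S$, we get $t_1-t_0\le2S/(a\Lambda)$. Using~\eqref{eq:stretch} and $\Lambda>\sqrt{2\varepsilon S/a}$,
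\[
\Lambda\le Q+\frac{2\varepsilon S}{a\Lambda}\le Q+\sqrt{2\varepsilon S/a}\le\lambda_*,
\]
which is again a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:propagation}}\label{app:propagation}
\begin{proof}
Fix an agent $i_0$ and two profiles $\beta,\beta'\in[0,1]^N$ that agree at all agents at distance less than $\rho$ from $i_0$. Let $\psi_l(t)$ be the supremum over $[0,t]$ of the norm of the difference between the two resulting states $(X_l,\zeta_l)$. Since $\|A\|=\|B\|=1$, Definition~\ref{def:local} gives
\[
\psi_l(t)\le(1+t)|\beta_l-\beta'_l|+(1+2\ell)\int_0^t\max_{\dist(l',l)\le r}\psi_{l'} .
\]
Put $\Psi(t)=\max_l\ee^{-\dist(l,i_0)/r}\psi_l(t)$. The weights of two agents at distance at most $r$ differ by a factor of at most $\ee$, so
\[
\Psi(t)\le(1+t)\ee^{-\rho/r}+(\mu-1)\int_0^t\Psi .
\]
By Gr\"onwall's inequality, $\Psi(t)\le\ee^{\mu t-\rho/r}$. For $t\le t_*$, it follows that $\psi_{i_0}(t)\le\ee^{-\rho/(2r)}\le1/4$.

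For the profile $\one$, the unique solution has $u=0$, $\zeta=0$ and $x=\one\,t^k/k!$. For the profile $0$, it is zero. The profile in the lemma agrees with $\one$ at distance less than $\rho$ from $i$, and with $0$ at distance less than $\rho$ from $j$. Hence $x_i(t)\ge t^k/k!-1/4$ and $x_j(t)\le1/4$ for $t\le t_*$. Finally, $t_*\ge n$ implies $t_*^k/k!\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
Define $\rho$ by $\Delta^{2\rho+1}=N/2$. For large $N$, it is admissible in Lemma~\ref{lem:propagation}. At most $N/2$ nodes lie at distance less than $2\rho$ from any given node. Thus at least $N^2/4$ unordered pairs have distance at least $2\rho$; we call these pairs \emph{far}. In particular, $D\ge2\rho\ge c\log N$. A ball with at most $N/2$ nodes grows by a factor of at least $1+h/\Delta$ when its radius increases by one. Two balls with more than $N/2$ nodes intersect, so $D\le C\log N\le C\rho$.

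First suppose that the protocol is linear. In experiment $k$, we then have $x(t_*)=M\beta$ for a matrix $M$ with rows $M_i$. By Lemma~\ref{lem:propagation}, every far pair satisfies
\[
\|M_i-M_j\|_1\ge\frac{t_*^k}{2\,k!}.
\]
At least $h|\mathcal S|(N-|\mathcal S|)/N$ edges leave any node set $\mathcal S$. Apply this to the superlevel sets of $f\in\R^N$ and integrate over the level. With both sums over unordered pairs, this gives
\[
\sum_{\text{edges}}|f_i-f_j|\ge\frac hN\sum_{\text{pairs}}|f_i-f_j| .
\]
Now sum over the columns $f$ of $M$. There are at most $\Delta N/2$ edges, so one of them satisfies
\[
\|M_i-M_j\|_1\ge\frac{2}{\Delta N}\cdot\frac hN\cdot\frac{N^2}4\cdot\frac{t_*^k}{2\,k!}\ge cD^k .
\]
The profile $\beta=\operatorname{sign}(M_i-M_j)^\top$ has norm one and gives $x_i(t_*)-x_j(t_*)\ge cD^k$.

Now let the protocol be differentiable at consensus. The derivatives $F_i'(t,0)$ define a linear $(r,\ell)$-local protocol. Choose $\beta$ for it as above, and let $Y=(X,\zeta)$ be its solution, with local data $\mathcal I_i^t$. For $\alpha>0$, let $\alpha Y^\alpha$ be the solution under the original protocol with profile $\alpha\beta$. By Gr\"onwall's inequality, $\sup_{[0,t_*]}\|Y^\alpha-Y\|$ is at most
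\[
\ee^{(1+2\ell)t_*}\int_0^{t_*}\max_i\Big\|\frac{F_i(t,\alpha\mathcal I_i^t)}{\alpha}-F_i'(t,0)\,\mathcal I_i^t\Big\|\dd t .
\]
The integrand is uniformly bounded and tends to zero pointwise as $\alpha\to0$. Thus $Y^\alpha(t_*)\to Y(t_*)$, and the original protocol also has $G_k^{\lnk}\ge cD^k$.
\end{proof}

\end{document}
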